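# VECTOR-VALUED MARKOV DECISION PROCESSES WITH A PRESCRIBED EFFICIENT SET: THREE OBJECTIVES VERSUS FOUR

Claude

*Autonomous unpublished manuscript*

We ask how many state-action pairs a multichain, average reward, vector-valued Markov decision process needs for its efficient set at a given initial state to approximate, within $\varepsilon$, that of a fixed compact convex semialgebraic set. With at most three objectives, a number polylogarithmic in $1/\varepsilon$ always suffices. With four objectives, an explicit set needs $\Omega(\varepsilon^{-1/16})$ pairs, although a linear program with $O(\log^2(1/\varepsilon))$ inequalities approximates it.

## 1. INTRODUCTION

We study which efficient sets can occur in a small vector-valued Markov decision process (VMDP, for short) with average reward criterion. Such processes have been solved in two ways. Durinovic, Lee, Katehakis, and Filar [6] treated them as multiobjective linear programs. Thomas [17] and Wakuta [19] worked with optimality equations and policy iteration, the latter in the multichain case. Later, Etessami, Kwiatkowska, Vardi, and Yannakakis [7] showed that there can be superpolynomially many efficient extreme points. Li, Ju, and Shroff [13] and Luo and Pappas [14] described adjacency among them. These results do not say whether the dynamic programming structure restricts the efficient set more than the linear program does.

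Since one state with enough actions produces any polytope, the question is one of size. We show that, for a fixed compact convex semialgebraic target, the answer changes between three and four objectives.

* With at most three objectives, every such target is approximated within $\varepsilon$ by a VMDP of size polylogarithmic in $1/\varepsilon$ (Theorem 4.1). No smoothness or curvature is assumed. The exponent is absolute, and the constant factor depends on the target.
* With four objectives, the convex hull of the curve $(t,-t^2,t^3,-t^4)$, $0\le t\le1$, needs size $\Omega(\varepsilon^{-1/16})$, whatever the chain structure and the transition probabilities (Theorem 5.1). Also, some four-objective linear programs with $O(\log^2n)$ inequalities have efficient sets whose exact reproduction by a VMDP needs size $\Omega(n^{1/3})$.

The closest upper bounds concern linear programs. Ben-Tal and Nemirovski [3] gave approximations of logarithmic size for second-order cones, and Scheiderer [16] represented every closed convex semialgebraic set in the plane by such cones. To our knowledge, a polylogarithmic bound for all compact convex semialgebraic sets in three dimensions is new even for linear programs (Corollary 4.1).

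The closest lower bounds concern input-convex neural networks, which correspond to acyclic processes. Hertrich and Loho [11] bounded their size below by that of linear programs. Hertrich and Stargalla [12] obtained exponential bounds for the assignment and directed spanning tree polytopes, for exact representation in growing dimension. In fixed dimension, Valerdi [18] used cyclic polytopes to bound the depth of exact representations; see also Bakaev, Brunck, Hertrich, Reichman, and Yehudayoff [2]. Neighborliness, which underlies our example, is also the obstruction in Fawzi's work [9] on second-order cones. Theorem 5.1 bounds size in fixed dimension, tolerates approximation, and allows cycles. The small linear programs with which we compare are due to Bogomolov, Fiorini, Maksimenko, and Pashkovich [5].

Our construction borrows de Casteljau subdivision [8], analytic parametrization in the manner of Yomdin [20], and the normalization of sections from Monge–Ampère theory [10]. The lower bound starts from inequalities of the type in Wakuta [19, Thms. 3.1 and 3.3].

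## 2. DEFINITIONS AND PRELIMINARIES

A VMDP has states $S=\{1,\dots,N\}$, finite action sets $A(i)$, a transition law $p(j|i,a)$, and rewards $r(i,a)\in R^m$. The data may be any real numbers. Its *size* is $Q=\sum_i|A(i)|\ge N$.

Fix an initial state $i_1$. Let $\phi_f(i_1)$ be the expected average reward of the deterministic stationary policy $f$, and let $U$ be the convex hull of these vectors. The efficient (Pareto maximal) values among all randomized, history-dependent policies are the efficient points of $U$ [19, Props. 2.1 and 2.2]. For $c\in R^m$ and a nonempty compact convex $K\subset R^m$, put
$$g(c)=\max_{v\in U}\langle c,v\rangle,\qquad h_K(c)=\max_{v\in K}\langle c,v\rangle .$$
Thus $g(c)$ is the optimal average reward from $i_1$ for the scalar reward $\langle c,r\rangle$.

**DEFINITION 2.1:** *The VMDP $\varepsilon$-realizes $K$ if*
$$|g(c)-h_K(c)|\le\varepsilon|c|\tag{2.1}$$
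*for all nonnegative $c$, where $|\cdot|$ is the Euclidean norm. The least size of such a VMDP is denoted by $Q(K,\varepsilon)$.*

Equivalently, $U+R^m_-$ and $K+R^m_-$ are within Hausdorff distance $\varepsilon$. For $\varepsilon=0$, this says that $U$ and $K$ have the same efficient set.

In Sections 2 and 4, the constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ may depend on $K$ unless they are called absolute. A semialgebraic set or map has *bounded complexity* if it is described by $O(1)$ polynomials of degree $O(1)$, with any real coefficients. We use the following standard facts [4].

* **(F1)** A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity.
* **(F2)** A bounded set of bounded complexity and dimension at most one is a union of $O(1)$ points and arcs of bounded complexity. Each arc is parametrized by one coordinate, and its other coordinates are 1-Lipschitz.

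By (F2), such a set in the unit disc has length $O(1)$, and its $t$-neighborhood has area $O(t)$ for $t\le1$. Applying this to boundaries gives a third fact.

* **(F3)** A subset of the unit disc of bounded complexity and area $\gtrsim1$ contains a disc of radius $\gtrsim1$.

**LEMMA 2.1:** *Let $w$ be holomorphic in the unit disc and satisfy $P(s,w(s))=0$, where $P\ne0$ has degree $O(1)$. Suppose that either $|w|\le1$ on $(-1,1)$, or $w$ has no zero and $|w(0)|\le1$. Then $|w(s)|=O(1)$ for $|s|\le1/2$.*

**PROOF:** Otherwise take examples $(w_n,P_n)$ with unbounded maxima. After normalizing and passing to a subsequence, $P_n\to P\neq0$. Choose a circle about $0$, of radius in $(1/2,1)$, on which the leading coefficient of $P(s,\cdot)$ does not vanish. For some $R>1$, we have $P(s,z)\ne0$ whenever $s$ is on the circle and $|z|=R$. The same holds for $P_n$ with $n$ large.

Hence, on the circle, either $|w_n|<R$ throughout or $|w_n|>R$ throughout. The second case is excluded by the bound at a real point or by the minimum modulus principle. The maximum principle now gives a contradiction. ■

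For an interval or cube $J$, let $\Lambda J$ be its concentric enlargement by the factor $\Lambda$.

**LEMMA 2.2:** *Fix $\Lambda\ge2$. Take $q$ semialgebraic functions of bounded complexity on an interval $I$ of length $O(1)$, and let $0<\zeta\le1/2$. Then $I$ is a union of $O(q)$ "short" intervals of length at most $\zeta$ and $O(q\log(1/\zeta))$ closed "good" intervals. For every good $J$, we have $\Lambda J\subset I$, and each given function $w$ satisfies the following:*

(i) *On $\Lambda J$, $w$ is analytic, and either $w\equiv0$ or $|w(s)/w(s')-1|\le1/\Lambda$ for all $s,s'$.*

(ii) *If $w=O(1)$ on $I$, then for every $d$ it is within $O(2^{-d})$ on $J$ of a polynomial of degree at most $d$.*

**PROOF:** Each $w$ satisfies a squarefree equation $P(s,w(s))=0$ of bounded degree and has $O(1)$ discontinuities. Collect in a set $Z$ these discontinuities and the endpoints of $I$. Add the real parts of the complex zeros of $\operatorname{Res}_z(P,P_z)$ and of the lowest nonzero coefficient of $P(s,\cdot)$. Then $|Z|=O(q)$.

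Around $s\in I\setminus Z$, each $w$ extends holomorphically to the disc of radius $\operatorname{dist}(s,Z)$, where it vanishes identically or nowhere. By Lemma 2.1 and Cauchy's estimates, (i) and (ii) hold if $|J|$ is at most a small constant times $\operatorname{dist}(J,Z)$. The points of $I$ at distance at least $\zeta/2$ from $Z$ are covered by $O(q\log(1/\zeta))$ such intervals. ■

**LEMMA 2.3:** *Let $J$ be an interval or a square. Let $\chi\ge0$ on $2J$, with Hessian eigenvalues in $[\beta,C\beta]$, $\beta>0$. If $t_0$ minimizes $\chi$ on $J$, then $\chi(t)\asymp\chi(t_0)+\beta|t-t_0|^2$ on $J$, with constants depending only on $C$.*

**PROOF:** In Taylor's formula at $t_0$, the linear term is nonnegative on $J$ and the remainder is $\asymp\beta|t-t_0|^2$. A step of length $\ell=|t-t_0|/3$ from $t_0$ stays in $2J$. Nonnegativity therefore gives $\ell|\nabla\chi(t_0)|\le\chi(t_0)+C\beta\ell^2$, which bounds the linear term from above. ■

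## 3. SUBDIVISION PROCESSES

A *network* is a finite ordered set of states, some of which are *inputs*. Each other state has finitely many actions, and each action is a probability distribution on earlier states. Given real values at the inputs, the *value* of any other state is the minimum, over its actions, of the expected value of the next state. Values are monotone in the inputs, and nonnegative inputs give nonnegative values.

A network becomes a VMDP when each input $i$ is made absorbing with a reward $v_i\in R^m$. If input $i$ is given the value $\theta-\langle c,v_i\rangle$, then by backward induction the initial state has value $\theta-g(c)$.

Let $\psi$ be a polynomial of degree at most $d\ge1$ in each of $k\le2$ variables. For an axis-parallel cube $J$ with lower corner $t_J$, let $b_i(\psi,J)$, $i\in\{0,\dots,d\}^k$, be the coefficients of $\psi$ in the Bernstein basis of $J$. Then $b_0(\psi,J)=\psi(t_J)$. The coefficients on a subcube are convex combinations of those on $J$, with weights depending only on its relative position [8].

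**LEMMA 3.1:** *If $J\subset J^*$ and the side of $J^*$ is $R\ge4d^2$ times that of $J$, then*
$$|b_i(\psi,J)-\psi(t_J)|\le(8d^2/R)\max_{J^*}|\psi| .$$

**PROOF:** Rescale $J$ to $[0,1]^k$. By Markov's inequality on $J^*$, the coefficient of $t^\nu$ in $\psi$ has modulus at most $(2d^2/R)^{|\nu|}\max_{J^*}|\psi|/\nu!$. The Bernstein coefficients of $t^\nu$ lie in $[0,1]$. Summing over $\nu\neq0$ gives at most the factor $e^{4d^2/R}-1\le8d^2/R$. ■

The next network searches a grid of $n^k$ points while storing only one digit of the position. It could therefore combine coefficients from different cubes. Condition (3.1) ensures that such combinations are nonnegative.

**PROPOSITION 3.1:** *Let $k\le2$, $d,n\ge1$, and $C\ge2$ be positive integers, and let $T=\{0,1/n,\dots,(n-1)/n\}^k$. There is a network of size $(Cd)^{O(1)}\log(2n)$, with absolute constants, and with designated output states, that has the following properties. Write $z_o(\psi)$ for the value of output $o$ on the inputs $b_i(\psi,[0,1]^k)$.*

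(i) *For each $t\in T$, there is an output $o$ with $z_o(\psi)\le\psi(t)$ for all $\psi$.*

(ii) *Let $(\psi_\nu)$ be a family of polynomials such that, on $[0,1]^k$,*
$$C^{-1}\omega(t)-C\beta/n^2\le\psi_\nu(t)\le C\bigl(\omega(t)+\beta/n^2\bigr),\qquad\omega(t)=\alpha+\beta|t-t_0|^2,\tag{3.1}$$
*where $\alpha,\beta\ge0$ and $t_0\in R^k$ do not depend on $\nu$. Then, for each output $o$, either $z_o(\psi_\nu)\ge0$ for all $\nu$, or there is a $t\in T$ with $z_o(\psi_\nu)=\psi_\nu(t)$ for all $\nu$.*

**PROOF:** Put $R=32C^2d^2$, $C_1=2R^2$, and $B=4C_1^2$. If $n<B$, use one output for each $t\in T$, averaging the inputs to $\psi(t)$.

Otherwise let $B^L\le n<B^{L+1}$. The grid cells are covered by at most $B^k$ blocks, possibly overlapping, with $B^L$ cells on each side. We treat each block separately. Subdivide it $L$ times, each time into $B^k$ equal cubes. A cube of level $j$ has side $\ell_j=B^{L-j}/n$. Its *digit* $e\in\{0,\dots,B-1\}^k$ is its position in its parent. Let $M^e$ be the stochastic matrix taking the coefficients of a cube to those of its child with digit $e$.

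Use states $(j,e,i)$, $1\le j\le L$. State $(1,e,i)$ averages the inputs to the $i$th coefficient of the level-one cube with digit $e$. The actions at later levels are given by
$$z(j+1,e,i)=\min_{e'}\sum_{i'}M^e_{ii'}\,z(j,e',i').\tag{3.2}$$
The outputs are the states $(L,e,0)$, and the size is as stated. Let $\mu(j,e,i)$ be the minimum of $b_i(\psi,J)$ over level-$j$ cubes with digit $e$. Induction gives $z\le\mu$, which proves (i).

Now assume (3.1). A cube $J$ of level $j\ge1$ lies in a cube $J^*\subset[0,1]^k$ of side $R\ell_j$. On $J^*$ we have $|\psi_\nu|\le C(2\omega(t_J)+5R^2\beta\ell_j^2)$. Lemma 3.1 yields
$$\omega(t_J)/C_1-C_1\beta\ell_j^2\le b_i(\psi_\nu,J)\le C_1\bigl(\omega(t_J)+\beta\ell_j^2\bigr).\tag{3.3}$$

Call $J$ *low* if $b_i(\psi_\nu,J)<\beta\ell_j^2$ for some $i,\nu$. In that case $\beta>0$ and $\omega(t_J)\le2C_1^2\beta\ell_j^2$. Hence $|t_J-t_0|\le2C_1\ell_j$, and every coefficient on $J$ is at most
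$$3C_1^3\beta\ell_j^2\le\beta\ell_{j-1}^2 .$$
Any other cube $J'$ with the same level and digit has $|t_{J'}-t_J|\ge B\ell_j$, and so $|t_{J'}-t_0|\ge B\ell_j/2$. By (3.3), every coefficient on $J'$ is at least $3C_1^3\beta\ell_j^2$. Thus a low cube attains $\mu(j,e,i)$ for all $i$ and $\nu$ simultaneously.

We claim that, for every $\psi_\nu$,
$$z(j,e,i)\ge\min\{\mu(j,e,i),\ \beta\ell_{j-1}^2\}.\tag{3.4}$$
This is clear for $j=1$. If it holds at level $j$, then each digit $e$ falls under one of two cases.

* No cube with digit $e$ is low. Then $z(j,e,i)\ge\beta\ell_j^2$ for all $i,\nu$.
* Some cube $J$ with digit $e$ is low. Then $z(j,e,i)=b_i(\psi_\nu,J)$ for all $i,\nu$.

Each sum in (3.2) is therefore at least $\beta\ell_j^2$, or is the $i$th coefficient of a level-$(j+1)$ cube with the required digit. This proves (3.4). The two cases at level $L$ give (ii). ■

## 4. THE CASE OF THREE OBJECTIVES

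**THEOREM 4.1:** *There is an absolute constant $C$ with the following property. For $m\le3$ and every nonempty compact convex semialgebraic $K\subset R^m$, there is a $C_K$ such that*
$$Q(K,\varepsilon)\le C_K\log^C(1/\varepsilon),\qquad0<\varepsilon\le1/2 .$$
*The process can be chosen acyclic apart from absorbing states, with (2.1) valid for all $c\in R^m$.*

We may take $m=3$, by embedding $K$ and projecting the rewards back. "Polylogarithmic" will mean $O(\log^C(1/\varepsilon))$ with an absolute $C$. For a unit vector $c$, define the *slack* $\sigma(v)=h_K(c)-\langle c,v\rangle$. It is affine, and nonnegative on $K$.

Call a set $X\subset K$, possibly depending on $\varepsilon$, *cheap* if some network of polylogarithmic size, with suitable rewards, satisfies
$$\sup_{v\in X}\langle c,v\rangle-O(\varepsilon)\le g(c)\le h_K(c)+2\varepsilon\qquad\text{for all }|c|=1.\tag{4.1}$$
A union of polylogarithmically many cheap sets, with uniform constants, is cheap: add an initial state with one action for each set.

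### 4.1. Curves

The following lemma says that a slack has at most one near-zero on a suitable arc. Its analogue in $R^4$ is false.

**LEMMA 4.1:** *There are absolute constants $\Lambda$ and $C_0\ge1$ with the following property. Let $\gamma(s)=(s,\gamma_2(s),\gamma_3(s))$ be an arc in $K$ of bounded complexity. Apply Lemma 2.2 to a list containing $\gamma_2,\gamma_3,\gamma_2'',\gamma_3''$, and $(\gamma_3''/\gamma_2'')'$, set to zero where undefined. Then, on each good interval $J$, every slack satisfies*
$$C_0^{-1}\bigl(\alpha+\beta(s-s_0)^2\bigr)\le\sigma(\gamma(s))\le C_0\bigl(\alpha+\beta(s-s_0)^2\bigr)\tag{4.2}$$
*for some $\beta\ge0$, where $s_0\in J$ and $\alpha=\sigma(\gamma(s_0))=\min_J\sigma\circ\gamma$.*

**PROOF:** Rescale $\Lambda J$ to $[-1,1]$ and put $\chi=\sigma\circ\gamma$. Since $\chi''$ is a linear combination of $\gamma_2''$ and $\gamma_3''$, Lemma 2.2(i) gives
$$\chi''(s)=w_1(s)\Bigl(\lambda_2+\lambda_3\int_0^sw_2\Bigr),\qquad|w_1-1|,\ |w_2-1|\le1/\Lambda .$$
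Here $\lambda_3=0$ if $\gamma_2''$ or $(\gamma_3''/\gamma_2'')'$ vanishes identically. The case $\chi\equiv0$ is trivial, so normalize $\chi(0)+|\chi'(0)|+|\lambda_2|+|\lambda_3|=1$. All constants below are absolute.

The function $\chi$ is within $O(1/\Lambda)$ of $\chi(0)+\chi'(0)s+\lambda_2s^2/2+\lambda_3s^3/6$. Its nonnegativity at $\pm1/2$ and $\pm1$ bounds each of $|\chi'(0)|$, $|\lambda_3|$, and $-\lambda_2$ from above by $O(\chi(0)+\max\{\lambda_2,0\}+1/\Lambda)$. For large $\Lambda$, it follows that $\max\{\chi(0),\lambda_2\}\gtrsim1$.

On $2J$, we have $\chi=\chi(0)+O(1/\Lambda)$ and $\chi''=\lambda_2+O(1/\Lambda)$. So either $\chi\asymp1$ there and we take $\beta=0$, or $\chi''\asymp1$ there and Lemma 2.3 applies. ■

**PROPOSITION 4.1:** *A subset of $K$ of bounded complexity and dimension at most one is cheap.*

**PROOF:** Use (F2) and Lemma 4.1 with $\zeta=\varepsilon$. A point or a short interval needs one absorbing state. On a good interval, rescaled to $[0,1]$, approximate $\gamma$ within $\varepsilon$ by a polynomial map $\tilde\gamma$ of degree $O(\log(1/\varepsilon))$.

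Use the Bernstein coefficients of $\tilde\gamma$ as rewards in the network of Proposition 3.1, with $k=1$ and $n=\lceil1/\varepsilon\rceil$. Let the initial state choose an output. For every unit $c$, the polynomial $\psi=\sigma\circ\tilde\gamma+2\varepsilon$ is positive. By (4.2), it satisfies (3.1) with $\alpha+\varepsilon$ in place of $\alpha$. Part (ii) makes all outputs nonnegative, which is the upper bound in (4.1). Part (i) gives the lower bound. ■

### 4.2. Reduction of Surfaces to Neighborhoods of Curves

Suppose that $K$ has interior. Its boundary is covered by finitely many graphs, in suitable orthonormal coordinates, of Lipschitz convex semialgebraic functions on open discs. Fix one such function $F$, with squarefree equation $P(x,F(x))=0$. Let $D(x)=\operatorname{Res}_z(P,P_z)$, a nonzero polynomial. Where $D\ne0$, the function $F$ is analytic, and we denote its Hessian by $H$. Let $\Omega$ be the part of the disc where $D\ne0$ and $\det H>0$.

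For $x\in\Omega$, put $|v|_x=|H(x)^{1/2}v|$ and $E(x,\tau)=\{y\in R^2:|y-x|_x\le\tau\}$. The *$H$-length* of a path is $\int|x'(s)|_{x(s)}\,ds$. Call $x$ *$\tau$-regular* if

* $E(x,\tau)\subset\Omega$, and $H(y)\preceq2H(y')$ for all $y,y'\in E(x,\tau)$;
* $D$ has no complex zero $y$ with $|y-x|_x\le\tau$.

Let $\varrho(x)>0$ be the supremum of these $\tau$. The function $\varrho$ is semialgebraic.

Let $x$ be $\tau$-regular. The norms at any two points of $E(x,\tau)$ agree within a factor $\sqrt2$. Hence every point of $E(x,\tau/2)$ is $\tau/3$-regular. Since $E(x,\tau)$ lies in a fixed disc and $\nabla F$ is bounded, each eigenvalue $\lambda$ of $H(x)$ satisfies
$$\tau^2\lesssim\lambda\lesssim\tau^{-2}.\tag{4.3}$$
In particular, $\varrho=O(1)$.

For $\tau,\Delta>0$, define
$$Y=Y(\tau,\Delta)=\{x\in\Omega:\ 100\tau\le\varrho(x)<200\tau,\ \ \Delta\le\det H(x)<2\Delta\}.$$
By the preceding remarks, the closure $\bar Y$ lies in $\Omega$ and consists of $30\tau$-regular points. The next lemma shows that $Y$ is only a bounded number of ellipses wide.

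**LEMMA 4.2:** *Every $x\in Y$ is joined to $\partial Y$ by a segment in $\bar Y$ of $H$-length $O(\tau)$.*

**PROOF:** We may suppose that $x=0$ is interior to $Y$. Assume that every ray from $0$ travels $H$-length more than $\sqrt h$ before first meeting $\partial Y$. We show that $\sqrt h=O(\tau)$.

Extend $F$ to a convex function on $R^2$ and subtract its tangent plane at $0$. First,
$$\xi\in\partial F(y),\quad\langle\xi,y\rangle\le h\quad\Longrightarrow\quad y\in Y.\tag{4.4}$$
Otherwise $[0,y]$ first meets $\partial Y$ at some $t_1y$ with $t_1\le1$. By the Cauchy–Schwarz inequality, the squared $H$-length up to that point is at most $\langle\nabla F(t_1y),y\rangle\le\langle\xi,y\rangle\le h$, a contradiction.

Let $\Sigma=\{F\le h\}$. If $y\in\Sigma$ and $\xi\in\partial F(y/2)$, then $\langle\xi,y/2\rangle\le F(y)-F(y/2)\le h$. Hence $\{y/2:y\in\Sigma\}\subset Y$, and $\Sigma$ is bounded. By John's theorem, a linear change of variables puts $\Sigma$ between concentric discs of radii 1 and 2. Divide $F$ by $h$. These changes divide $\varrho$ by $\sqrt h$, preserve ratios of determinants, and replace $h$ by 1 in (4.4).

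Now $|y|\le4$ on $\Sigma$. For $|\xi|\le1/8$, a maximizer $y$ of $\langle\xi,y\rangle-F(y)$ on $\Sigma$ satisfies $F(y)\le\langle\xi,y\rangle\le1/2$. It is therefore interior to $\Sigma$, so $\xi\in\partial F(y)$, and $y\in Y$ by (4.4). Thus $\nabla F(Y\cap\Sigma)$ contains a disc of radius $1/8$, and
$$\int_{Y\cap\Sigma}\det H\ge\pi/64 .$$
Since $\det H$ varies by at most a factor 2 on $Y$, it is at least $1/512$ throughout $Y$.

The set $\{y/2:y\in\Sigma\}$ contains a disc of radius $1/2$, on which $0\le F\le1$. On the concentric disc of radius $1/4$, we have $|\nabla F|\le4$, and so $\int\operatorname{tr}H\le2\pi$ over that disc. Take a point maximizing $|D|$ on the concentric disc of radius $1/8$. By equivalence of norms on polynomials of fixed degree, a complex ball of some radius $\theta\gtrsim1$ about this point contains no zero of $D$. We take $\theta\le1/8$.

On at least half of the real disc of radius $\theta/2$ about this point, $\operatorname{tr}H=O(1)$. There $H$ lies in a fixed compact set of positive definite matrices. Cover that set by finitely many boxes in which any two matrices satisfy $H\preceq2H'$. The preimage of one box has area $\gtrsim1$ and bounded complexity. By (F3), it contains a disc of radius $\gtrsim1$. The center of this disc lies in $Y$ and has $\varrho\gtrsim1$. Undoing the normalization gives $200\tau\gtrsim\sqrt h$. ■

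Fix the absolute constant $\eta=1/(2000C_0)$.

**COROLLARY 4.2:** *There is a set $\Gamma$ of $\tau$-regular points, of bounded complexity and dimension at most one, such that $Y\subset\bigcup_{z\in\Gamma}E(z,\eta\tau/10)$.*

**PROOF:** Let $\Gamma_0=\partial Y$. Let $\Gamma_{i+1}$ consist of the $\tau$-regular points of the form $z+\tau H(z)^{-1/2}e$, where $z\in\Gamma_i$ and $e$ runs over a fixed finite $\eta/40$-net of the unit disc.

By Lemma 4.2, there is a fixed $q=O(1)$ such that each $x\in Y$ has a chain $y_0\in\partial Y,y_1,\dots,y_q=x$ in $\bar Y$, with steps of $H$-length at most $\tau/4$. We construct $z_i\in\Gamma_i$ with $|z_i-y_i|_{y_i}\le\eta\tau/20$, starting from $z_0=y_0$.

Given $z_i$, comparison of norms gives $|y_{i+1}-z_i|_{z_i}\le\tau$. Some net point therefore yields $z_{i+1}$ with $|z_{i+1}-y_{i+1}|_{z_i}\le\eta\tau/40$. This point satisfies the required bound. It is $\tau$-regular because $y_{i+1}$ is $30\tau$-regular. Take $\Gamma=\Gamma_q$ and use (F1). ■

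### 4.3. Neighborhoods of Curves

**PROPOSITION 4.2:** *Let $\tau\gtrsim\varepsilon^{O(1)}$. Let $\Gamma$ be a set of $\tau$-regular points, of bounded complexity and dimension at most one. Then the graph of $F$ over $\bigcup_{z\in\Gamma}E(z,\eta\tau/10)$ is cheap.*

**PROOF:** *Step 1: Charts.* By (F2), it suffices to treat a point or an arc $x(s)$ parametrized by one coordinate. For $u\in[0,1]^2$, put
$$y(s,u)=x(s)+\eta\tau H(x(s))^{-1/2}\bigl(u-(\tfrac12,\tfrac12)\bigr).$$
Let $\gamma(s)$ and $G(s,u)$ be the points of the graph above $x(s)$ and $y(s,u)$.

Apply Lemma 2.2 with $\zeta$ a small constant times $\tau^2$. The list consists of the functions in Lemma 4.1, the speed $|x'(s)|_{x(s)}$, and the coordinates of $G(\cdot,u)$ for the $(d+1)^2$ points $u$ of the Chebyshev grid. By (4.3), a short interval has $H$-length at most $\eta\tau/50$. We replace it by a constant arc at one of its points. Points of $\Gamma$ are also treated as constant arcs.

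Rescale each interval to $[0,1]$. Then (4.2) holds, and the speed lies in $[v,2v]$ for some $v=O(1/\tau)$. Put
$$n=\max\{1,\lceil100v/(\eta\tau)\rceil\},$$
so that $\log n=O(\log(1/\varepsilon))$. Each point of $\Gamma$ is within $H$-length $\eta\tau/50$ of some $x(i/n)$, $0\le i<n$, on one of the arcs. Hence the patches $G(i/n,[0,1]^2)$ cover the required graph. Also, $G$ is $O(1)$-Lipschitz in $u$.

In either variable $u_j$, with the other variables fixed, $G$ extends holomorphically to the disc of radius $1/(2\eta)$ about $1/2$, because $D\ne0$ there. By Lemma 2.1, it is within $O(2^{-d})$ of a polynomial of degree $d$ in that variable. Lemma 2.2(ii) gives the same in $s$ when $u$ is a Chebyshev grid point. Chebyshev interpolation has norm $O(\log(2d))$. Therefore the interpolant $\tilde G$ in all three variables satisfies $|\tilde G-G|\le\varepsilon$ for some $d=O(\log(1/\varepsilon))$. The number of arcs is then polylogarithmic.

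*Step 2: The slack along the arc.* Fix a unit $c$ and put $\psi=\sigma\circ\tilde G+2\varepsilon$. Then
$$\sigma\circ G+\varepsilon\le\psi\le\sigma\circ G+3\varepsilon .\tag{4.5}$$
We show that the family $\psi(\cdot,u)$, $u\in[0,1]^2$, satisfies (3.1) with this $n$ and with $C=O(1)$.

The function $\bar\sigma(y)=\sigma(y,F(y))$ has Hessian $\mu H$ for a constant $\mu$. Put $\rho=|\mu|\tau^2$. If $x$ is $\tau$-regular and $|e|_x=\tau$, then $\chi(t)=\bar\sigma(x+te)$ is nonnegative on $[-1,1]$, with $\rho/2\le|\chi''|\le2\rho$. Thus $|\chi'(0)|\le\chi(0)+\rho$, and
$$|\sigma(G(s,u))-\sigma(\gamma(s))|\le\eta\bigl(\sigma(\gamma(s))+2\rho\bigr).\tag{4.6}$$

Take $\alpha,\beta,s_0$ from (4.2). If $\alpha\ge\rho/(400C_0)$, the right side of (4.6) is at most $\sigma(\gamma(s))/2$. Then (3.1) follows, with $\alpha+\varepsilon$ in place of $\alpha$.

Suppose that $\alpha<\rho/(400C_0)$, and consider $\chi$ at $x=x(s_0)$. If $\mu<0$, concavity would give $\chi(0)\ge\rho/4$. So $\mu>0$. From $\chi(\pm1/20)\ge0$ we get $|\chi'(0)|\le\rho/10$, and hence $\chi(1)\ge\rho/8$. Thus $\bar\sigma\ge\rho/8$ on the boundary of $E(x(s_0),\tau)$.

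By (F2), applied after mapping this ellipse to the unit disc, the part of the arc inside it has $H$-length $O(\tau)$. The corresponding parameters have measure $O(1/n)$. There are two possibilities.

* The arc meets the boundary of the ellipse. It then does so at some $s_1$ with $|s_1-s_0|=O(1/n)$. By (4.2), $\rho/8\le\rho/400+C_0\beta(s_1-s_0)^2$, so $\rho=O(\beta/n^2)$.
* The arc stays inside. Then $n=O(1)$. Replace $\beta$ by $\beta+\rho$. This changes $\alpha+\beta(s-s_0)^2$ by at most $\rho$, and again $\rho=O(\beta/n^2)$.

In both cases (4.2), (4.5), and (4.6) give (3.1), with $\alpha+\varepsilon$ in place of $\alpha$.

*Step 3: The slack on one patch.* Fix $s$. The function $\sigma(G(s,\cdot))$ is defined and nonnegative on the doubled square. If $\mu>0$, its Hessian eigenvalues agree within a factor 4, and Lemma 2.3 applies. If $\mu\le0$, it is concave, and so is comparable to a constant on $[0,1]^2$. By (4.5), in either case,
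$$\psi(s,u)\asymp\alpha'+\beta'|u-u_0|^2\tag{4.7}$$
for some $\alpha',\beta'\ge0$ and $u_0$, with absolute constants.

*Step 4: The network.* Divide $[0,1]^2$ into squares $J$ of side $1/(32C^2d^2)$, and treat each separately. Let $\tilde G_\nu(s)$ and $\psi_\nu(s)$ be the Bernstein coefficients in $u$ of $\tilde G$ and $\psi$ on $J$. By Step 2 and Lemma 3.1, the family $(\psi_\nu)$ satisfies (3.1) with $2C$ in place of $C$.

For each $\nu$, take a copy of the network of Proposition 3.1 with $k=1$ and grid size $n$. Its rewards are the Bernstein coefficients of $\tilde G_\nu$. For each output $o$, use the $(d+1)^2$ copies of $o$ as the inputs of a second network, with $k=2$ and grid size $\lceil1/\varepsilon\rceil$. The initial state chooses among all outputs of the second networks. This construction does not depend on $c$, and its size is polylogarithmic.

By Proposition 3.1(ii), the inputs of a second network are either all nonnegative, or are the coefficients of $\psi(s,\cdot)$ on $J$ for a single $s$. In the latter case, (4.7) and Proposition 3.1(ii) show that each output is nonnegative or is a value of $\psi$, which is positive. So all outputs are nonnegative, and $g(c)\le h_K(c)+2\varepsilon$.

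By Proposition 3.1(i) and monotonicity, the initial state has value at most $\psi(s,u)$ at every grid point. Together with Step 1, this gives the lower bound in (4.1). ■

**PROOF OF THEOREM 4.1:** If $K$ has no interior, its extreme points form a semialgebraic set of dimension at most one, which is cheap by Proposition 4.1.

Otherwise, use the graphs of Section 4.2. By Sard's theorem for $\nabla F$, the normals at points with $D\ne0$ and $\det H=0$ form a null set. For almost every $c$, therefore, $h_K(c)$ is attained on a graph over $\{D=0\}$ or over $\Omega$. By continuity, the union of these graphs has support function $h_K$. The graphs over $\{D=0\}$ are cheap by Proposition 4.1.

For nonempty $\Omega$, the semialgebraic function $t\mapsto\sup_{x\in\Omega}\operatorname{dist}(x,\{\varrho\ge t\})$ tends to zero with $t$. It is thus bounded by a positive power of $t$ near zero [4]. So $\{\varrho\ge t\}$ is $\varepsilon$-dense in $\Omega$ for some $t\gtrsim\varepsilon^{O(1)}$. By (4.3), this set is covered by $O(\log^2(1/\varepsilon))$ sets $Y(\tau,\Delta)$, where $\tau\ge t/200$ and $\Delta$ are powers of two. The graph over each is cheap by Corollary 4.2 and Proposition 4.2. Since $F$ is Lipschitz, the graph over $\Omega$ is cheap.

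In both cases, we obtain $|g(c)-h_K(c)|=O(\varepsilon)$ for all unit $c$. Dividing $\varepsilon$ by a constant completes the proof. ■

Theorem 4.1 has the following consequence for linear programs.

**COROLLARY 4.1:** *Every nonempty compact convex semialgebraic $K\subset R^3$ is within Hausdorff distance $\varepsilon$ of a linear image of a polytope with at most $C_K\log^C(1/\varepsilon)$ facets.*

**PROOF:** In an acyclic process, the probabilities of ever using the state-action pairs are described by flow equations and $Q$ nonnegativity constraints. The set $U$ is a linear image of this polytope. ■

## 5. THE CASE OF FOUR OBJECTIVES

All constants in this section are absolute. Let
$$\gamma(t)=(t,-t^2,t^3,-t^4),\qquad T=\{0,1/n,\dots,1\},$$
with $n$ even. Let $K_\infty$ and $K_n$ be the convex hulls of $\gamma([0,1])$ and $\gamma(T)$. Both are compact and semialgebraic.

**THEOREM 5.1:** *We have $Q(K_\infty,\varepsilon)=\Omega(\varepsilon^{-1/16})$ and $Q(K_n,0)>(n/6)^{1/3}$.*

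In contrast, $K_n$ is an affine image of a polytope with at most $2(2\lfloor\log_2n\rfloor+2)^2$ facets [5, Thm. 5]. It is within $O(n^{-2})$ of $K_\infty$. Thus $O(\log^2(1/\varepsilon))$ linear inequalities suffice to approximate $K_\infty$. One state with $n+1$ actions gives $Q(K_\infty,\varepsilon)=O(\varepsilon^{-1/2})$, so the required size is $\varepsilon^{-\Theta(1)}$.

For $s,t\in[0,1]$, define the nonnegative weight
$$c(s,t)=\bigl(2st(s+t),\ s^2+4st+t^2,\ 2(s+t),\ 1\bigr).$$
It satisfies
$$\langle c(s,t),\gamma(x)\rangle=s^2t^2-(x-s)^2(x-t)^2.\tag{5.1}$$
So both $\gamma(s)$ and $\gamma(t)$ are optimal for it, with value $s^2t^2$. We shall compare the coefficients of $s^2t^2$ in the optimality equation.

For a three-point set $X\subset T$, let $\delta_X$ be the second divided difference on $X$. Its coefficients have total modulus at most $2n^2$. For a function $Z$ on $T\times T$, let $\lambda_XZ$ be the result of applying $\delta_X$ in both variables. Then
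$$|\lambda_XZ|\le4n^4\max_{X\times X}|Z|,\qquad\lambda_X(s^2t^2)=1,\qquad\lambda_X\langle c(s,t),v\rangle=0\quad(v\in R^4).\tag{5.2}$$
Call $Z$ *$\theta$-quadratic on $X$* if, for each $s\in X$, the function $Z(s,\cdot)$ is within $\theta$ on $T$ of a polynomial of degree at most two.

**LEMMA 5.1:** *If $Z$ is symmetric and $\theta$-quadratic on both $X$ and $X'$, then $|\lambda_XZ-\lambda_{X'}Z|\le16n^4\theta$.*

**PROOF:** For $s\in X$, we have $|\delta_XZ(s,\cdot)-\delta_{X'}Z(s,\cdot)|\le4n^2\theta$. Hence $\lambda_XZ$ is within $8n^4\theta$ of $(\delta_X\otimes\delta_{X'})Z$. By symmetry, so is $\lambda_{X'}Z$. ■

**PROPOSITION 5.1:** *Let $K$ be $K_n$ or $K_\infty$. If a VMDP of size $Q$ $\varepsilon$-realizes $K$ and $6Q^3\le n$, then $\varepsilon\gtrsim(nQ)^{-4}$.*

**PROOF:** *Step 1: Reduction to the completely ergodic case.* For small $\theta>0$, let $\beta_\theta$ be the distribution that chooses $i_1$ with probability $1-\theta$ and a uniform state otherwise. Replace $p(j|i,a)$ by $(1-\theta)p(j|i,a)+\theta\beta_\theta(j)$. The size is unchanged, and every policy $f$ now induces an irreducible chain. If $P(f)$ is its original transition matrix, its stationary distribution is
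$$\theta\sum_{k\ge0}(1-\theta)^k\beta_\theta P(f)^k .$$
Its average reward therefore tends to $\phi_f(i_1)$ as $\theta\to0$. There are finitely many $f$, so it suffices to prove the bound when all chains are irreducible.

*Step 2: Policies and relative values.* For $s\in T$, choose a deterministic stationary policy $f_s$ that is optimal for $c(s,0)+c(s,\frac12)+c(s,1)$. Let $\phi_s$ and $u_s(i)$ be its vector-valued gain and bias. Let $x_s(i,a)$ be its stationary state-action frequencies.

The function $s^2t^2-\langle c(s,t),\phi_s\rangle$ is quadratic in $t$. By (2.1) and (5.1), its values at $0,\frac12,1$ are each at least $-O(\varepsilon)$ and have sum at most $O(\varepsilon)$. It is therefore $O(\varepsilon)$ on $[0,1]$. Hence, for some $\Delta=O(\varepsilon)$,
$$0\le g(c(s,t))-\langle c(s,t),\phi_s\rangle\le\Delta,\qquad s,t\in T.\tag{5.3}$$

For each weight $c$, fix a solution $w_c$ of the scalar optimality equation [15, Sect. 8.4]. With $c=c(s,t)$, define the symmetric functions
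$$Z_{ij}(s,t)=w_c(j)-w_c(i),\qquad e_{ia}(s,t)=g(c)-\langle c,r(i,a)\rangle-\sum_jp(j|i,a)Z_{ij}(s,t).\tag{5.4}$$
Then $e_{ia}\ge0$. Averaging with respect to $x_s$ and using (5.3) gives
$$x_s(i,a)\,e_{ia}(s,t)\le\Delta .\tag{5.5}$$

Let $\kappa_s(i,j)$ be the expected time, under $f_s$, to travel from $i$ to $j$ and back. It is a metric. For $i\ne j$, its reciprocal is the stationary probability of $i$ times the probability of reaching $j$ from $i$ before returning to $i$. This holds for every irreducible chain [1, Chap. 2]. Consequently,
$$\kappa_s(i,j)\,x_s(i,a)\,p(j|i,a)\le1.\tag{5.6}$$

The function $y=w_c-\langle c,u_s\rangle$ satisfies $y-P(f_s)y\ge-\Delta$, by (5.3), (5.4), and the bias equation. Stopping the chain from $i$ at $j$, and the chain from $j$ at $i$, gives $|y(j)-y(i)|\le\Delta\kappa_s(i,j)$. That is,
$$|Z_{ij}(s,t)-\langle c(s,t),u_s(j)-u_s(i)\rangle|\le\Delta\kappa_s(i,j).\tag{5.7}$$
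The inner product here is quadratic in $t$.

*Step 3: A reference policy.* The times $\kappa_s$ may be arbitrarily large, so we compare them with those of one policy. For every set $W$ of two or three states, let $X_W$ consist of three points $s\in T$ for which the $\kappa_s$-diameter of $W$ is smallest. For every pair $(i,a)$, let $X_{ia}$ consist of three points for which $x_s(i,a)$ is largest.

These sets contain at most $3(N^3+Q)\le n$ points in all. Choose $s_*\in T$ outside all of them, and write $f_*,x_*,\kappa_*$ for its data. Then
$$\operatorname{diam}_sW\le\operatorname{diam}_*W\quad(s\in X_W),\qquad x_s(i,a)\ge x_*(i,a)\quad(s\in X_{ia}).\tag{5.8}$$
Define
$$\lambda(i,j)=\lambda_{X_{\{i,j\}}}Z_{ij}\quad(i\ne j),\qquad\lambda(i,i)=0 .$$
This function is antisymmetric. Let $q(i,j)=x_*(i,f_*(i))\,p(j|i,f_*(i))$ be the stationary flow of $f_*$, and put
$$\Theta=\sum_{i,j}q(i,j)\lambda(i,j).$$
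We show that $\Theta$ is close both to 1 and to 0.

*Step 4: $\Theta$ is close to 1.* Fix $i$, and put $a=f_*(i)$ and $x=x_*(i,a)>0$. Apply $\lambda_{X_{ia}}$ to the formula for $e_{ia}$ in (5.4). Since $g(c(s,t))=s^2t^2+O(\varepsilon)$, relations (5.2), (5.5), and (5.8) give
$$\Bigl|1-\sum_jp(j|i,a)\,\lambda_{X_{ia}}Z_{ij}\Bigr|=O(n^4\varepsilon/x).$$
Let $j\ne i$ and $p(j|i,a)>0$. By (5.6)–(5.8), $Z_{ij}$ is $\Delta/(x\,p(j|i,a))$-quadratic on both $X_{ia}$ and $X_{\{i,j\}}$. Lemma 5.1 now gives
$$\Bigl|1-\sum_jp(j|i,a)\lambda(i,j)\Bigr|=O(Nn^4\varepsilon/x).$$
Multiplying by $x$ and summing over $i$, we obtain $|1-\Theta|=O(N^2n^4\varepsilon)$.

*Step 5: $\Theta$ is close to 0.* Let $W=\{i,j,k\}$ consist of three distinct states. We have $Z_{ij}+Z_{jk}+Z_{ki}=0$. By (5.7) and (5.8), each summand is $(\Delta\operatorname{diam}_*W)$-quadratic both on $X_W$ and on the set belonging to its own pair of states. By Lemma 5.1,
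$$|\lambda(i,j)+\lambda(j,k)+\lambda(k,i)|\le48n^4\Delta\operatorname{diam}_*W.\tag{5.9}$$

The flow $q$ is a circulation, so it is a sum of at most $N^2$ flows around simple cycles. Consider a cycle carrying flow $\xi>0$. By (5.6), consecutive states have $\kappa_*$-distance at most $1/\xi$. The cycle thus has diameter at most $N/\xi$. Triangulating it from one vertex and using (5.9), we find that the sum of $\lambda$ around it is $O(N^2n^4\Delta/\xi)$. For cycles of length one or two, the sum is zero. Hence $|\Theta|=O(N^4n^4\varepsilon)$.

Steps 4 and 5 give $1=O(Q^4n^4\varepsilon)$. ■

**PROOF OF THEOREM 5.1:** For $K_\infty$, take $n=6Q^3$ in Proposition 5.1. For $K_n$, the proposition excludes $\varepsilon=0$ whenever $6Q^3\le n$. ■

*Remark 5.1:*

(i) Adding zero coordinates extends Theorem 5.1 to every $m\ge4$. Thus the polylogarithmic bound holds for all compact convex semialgebraic subsets of $R^m$ if and only if $m\le3$.

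(ii) We have not optimized the exponents. Theorem 4.1 concerns a fixed target. It does not decide whether the efficient set of every bounded three-objective linear program is exactly that of a VMDP of polynomial size.

## 6. A NUMERICAL EXAMPLE

We illustrate subdivision with the parabola $(t,1-t^2)$, $0\le t\le1$. Its symmetry allows a much smaller network than that of Section 3. Take states $a_j,m_j,b_j$, $0\le j\le L+1$. The states of level zero are absorbing, with rewards
$$r(a_0)=(0,1),\qquad r(m_0)=(\tfrac12,1),\qquad r(b_0)=(1,0).$$
The other states have zero reward and the following actions.

| State | Distributions of the next state |
|---|---|
| $a_{j+1}$ | $a_j$, or $b_j$ |
| $m_{j+1}$ | $\frac12a_j+\frac12m_j$, or $\frac12b_j+\frac12m_j$ |
| $b_{j+1}$ | $\frac14a_j+\frac12m_j+\frac14b_j$ |

For $c>0$, let $t^*$ maximize $\psi(t)=c_1t+c_2(1-t^2)$ on $[0,1]$. The optimal gains at $a_j,m_j,b_j$ are, possibly in reverse order, the Bernstein coefficients of $\psi$ on a dyadic interval of length $2^{-j}$ containing $t^*$. This follows by induction, because the half-interval at the better endpoint contains $t^*$.

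Hence the efficient extreme points at $a_{L+1}$ are the $2^L+1$ points $(t,1-t^2)$ with $t=0,2^{-L},\dots,1$. The size is $5L+8$. For $L=1$, the points are $(0,1)$, $(\frac12,\frac34)$, and $(1,0)$.

For $L=60$, the process has 308 state-action pairs. Now take the same $2^{60}+1$ values of $t$ on the curve $(t,-t^2,t^3,-t^4)$. By [5], a linear program with at most 29,768 inequalities has the corresponding efficient set. By Theorem 5.1, every VMDP with that efficient set has more than 577,000 state-action pairs.
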